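# Minimum information Markov model with unit roots: a Pólya dichotomy for Gaussian autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many observed time series contain stochastic trends and have no stationary distribution. The conditional likelihood estimator of Sukeda and Sei can still be computed from such data, because it conditions on the unordered observations. We determine the cost of this conditioning for a Gaussian vector autoregression of any order that has no drift and is integrated of order one with $m$ common trends. For $m\le2$, the estimator is asymptotically normal and efficient at the $\sqrt n$ scale, without knowledge of $m$ or of the cointegrating relations. For $m\ge3$, conditioning discards a positive fraction of the information about the scale of the trends. The estimator, restricted to the directions whose full-sample information is of order $n$, is then asymptotically normal but inefficient. The boundary is Pólya's boundary between recurrence and transience. For a Gaussian random walk of length $n$, the discarded information is of order $\sqrt n$ on the line and $n/\log n$ in the plane, up to factors $\log n$ and $\log\log n$ respectively. The efficiency for its step variance decays exponentially with the dimension.

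## 1 Introduction

Multivariate time series in economics and the environmental sciences often wander instead of returning to a fixed level. The standard description is a cointegrated vector autoregression (VAR), in which a few random-walk trends drive all the coordinates [8]. Its usual analysis begins by determining the number of trends.

The minimum information Markov model of Sukeda and Sei [18], built on the kernels of Sei [14], suggests another route. It separates a dependence parameter $\theta$ from the stationary distribution, and estimates $\theta$ by conditioning on the unordered sample. For the AR(1) model with coefficient $\phi$ and noise variance $\sigma^2$, the parameters are $\theta=\phi/\sigma^2$ and $\tau^2=\sigma^2/(1-\phi^2)$. As $\phi\to1$, the marginal parameter diverges while $\theta$ stays finite. A unit root therefore lies entirely in the part of the model that conditioning removes.

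We ask whether conditioning loses information once the stationary distribution has disappeared. For Gaussian VAR models without drift that are integrated of order one, the loss is negligible if and only if there are at most two trends. A recurrent series visits each neighborhood many times, so its unordered values say little about which value followed which. A transient series leaves a thin trail, and the shape of the trail reveals the step size.

The closest statistical results concern independent observations. Sei and Yano [15] showed that the marginal order statistics are almost ancillary in the minimum information dependence model on totally bounded spaces, and deduced consistency of the conditional estimator. The broken sample problem [1, 7] asks what two unordered margins reveal about their dependence. In probability, the exchangeable $\sigma$-field of a Markov chain was studied by Diaconis and Freedman [3] and James and Peres [6], and the entropy of a random walk's range by Benjamini et al. [2]. These works do not measure information about a transition law, and we know of no earlier analysis of this conditional likelihood under unit roots.

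Our proofs borrow three ideas: Stein's antisymmetric functions of exchangeable pairs [17], projection on conserved quantities as in the Boltzmann–Gibbs principle [9], and the Fourier treatment of self-intersections [13].

Section 2 sets up the model and its information bound. Section 3 states the dichotomy, and Section 4 quantifies it for random walks. Section 5 lists what remains open. The longer proofs are in the Appendix.

### 1.1 Preliminaries and notation

We write $x_{t:s}=(x_t,\dots,x_s)$ for $t\ge s$. The conjugate transpose of $M$ is $M^*$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Quadratic forms on a Euclidean space are identified with symmetric matrices, and linear forms with vectors. Constants $c,C>0$ may change from line to line and do not depend on $n$. Put
$$\gamma_n=\sum_{j=1}^n j^{-m/2}.$$
Then $n/\gamma_n$ has order $\sqrt n$, $n/\log n$ and $n$ for $m=1$, $m=2$ and $m\ge3$. This is also the order of the expected range of simple random walk on $\mathbb Z^m$ [4].

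## 2 Minimum information Markov model with unit roots

### 2.1 Integrated Gaussian autoregressive models

Consider the process in $\mathbb R^p$ given by
$$X_t=\sum_{k=1}^dA_kX_{t-k}+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma)\ \text{independent},\quad\Sigma\succ O.$$
Put $A_0=-I$ and $A(z)=-\sum_{k=0}^dA_kz^k$. Expanding the square shows that, whatever the roots of $\det A$, the kernel has the minimum information form
$$p(x_t\mid x_{t-1:t-d})=\exp\{\theta^\top h(x_{t:t-d})+\kappa(x_{t:t-d+1})-\kappa(x_{t-1:t-d})-\delta(x_t)\}.\tag{1}$$
Here $\kappa$ and $\delta$ are quadratic, $\theta=(\Theta_1,\dots,\Theta_d)\in\mathbb R^{dp^2}$, and
$$\theta^\top h(x_{t:t-d})=\sum_{k=1}^dx_t^\top\Theta_kx_{t-k},\qquad\Theta_k=-\sum_{j=0}^{d-k}A_j^\top\Sigma^{-1}A_{j+k}.$$

**Definition 1.** The process has $m$ *trends*, $1\le m\le p$, if $\dim\ker A(1)=m$ and the only zero of $\det A(z)$ in $|z|\le1$ is $z=1$, with multiplicity $m$.

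This is the usual condition for integration of order one, and we assume it throughout. Choose coordinates $x=(w,y)$ in which $\ker A(1)=\mathbb R^m\times\{0\}$, and write $X_t=(W_t,Y_t)$. Then
$$A(z)=\tilde A(z)\Phi(z),\qquad\Phi(z)=\operatorname{diag}\big((1-z)I_m,\ I_{p-m}\big),$$
where $\tilde A$ is a polynomial that is invertible on $|z|\le1$. Hence $Z_t=(W_t-W_{t-1},Y_t)$ is a stable VAR. We take $(Z_t)_{t\in\mathbb Z}$ stationary and $W_0=0$, and observe $X_{1-d},\dots,X_n$. The covariances of $Z$ decay geometrically. Its spectral density $F=\tilde A^{-1}\Sigma(\tilde A^{-1})^*$, evaluated at $z=e^{-i\lambda}$, satisfies $cI\preceq F\preceq CI$.

Call a function of finitely many $x_t$ *invariant* if it is unchanged when the same vector $(w,0)$ is added to every argument. Evaluated along the process, it gives a stationary ergodic sequence.

### 2.2 Fisher information

**Definition 2.** A direction $v=(V_1,\dots,V_d)\in\mathbb R^{dp^2}$ is *regular* if the upper left $m\times m$ block of $\sum_kkV_k$ is symmetric. The regular directions form a subspace $\mathcal R$ of codimension $m(m-1)/2$.

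Every direction is regular when $m=1$. For $m\ge2$, the other directions involve the signed areas $\sum_t(W_t^iW_{t-1}^j-W_t^jW_{t-1}^i)$, which fluctuate at scale $n$ instead of $\sqrt n$.

Let $\mathcal Q$ be the space of invariant quadratic forms. For $q\in\mathcal Q$, let $q_t$ be its value on the process shifted by $t$, and set
$$\langle q,q'\rangle=\sum_{t\in\mathbb Z}\operatorname{Cov}(q_0,q'_t).$$
Then $\operatorname{Var}\sum_{t=1}^nq_t=n\|q\|^2+O(1)$. Let $\mathcal Y\subset\mathcal Q$ consist of the quadratic forms in $y_0$, which are the nuisance directions. Following [18], write $f\sim g$ if $f-g=\kappa(x_{0:1-d})-\kappa(x_{-1:-d})-\delta(x_0)$ for some quadratic $\kappa$ and $\delta$.

**Lemma 1.** There is a linear map $v\mapsto s^v$ from $\mathcal R$ to $\mathcal Q$ with $s^v\sim v^\top h(x_{0:-d})$ and $s^v\perp\mathcal Y$.

*Proof.* Terms $y_0^\top My_{-k}$ are invariant. For the mixed terms, use
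$$w_0^\top My_{-k}\sim(w_0-w_{-k})^\top My_{-k},\qquad y_0^\top Mw_{-k}\sim y_0^\top M(w_{-k}-w_0).$$
If $M$ is symmetric, then $w_0^\top Mw_{-k}\sim-\frac12(w_0-w_{-k})^\top M(w_0-w_{-k})$. If $M$ is antisymmetric, then
$$w_0^\top Mw_{-k}-\sum_{j=0}^{k-1}w_{-j}^\top Mw_{-j-1}$$
is invariant, and the subtracted sum is equivalent to $k\,w_0^\top Mw_{-1}$. These last terms cancel over $k$ when $v$ is regular. Finally, subtract the projection on $\mathcal Y$. ∎

For $v\in\mathcal R$, define the efficient score and the Fisher information by
$$S_n(v)=\sum_{t=1}^n(s_t^v-\mathbb Es_t^v),\qquad G(v)=\|s^v\|^2.$$
Since $S_n(v)$ is a banded quadratic form in $Z$ and $F$ is bounded,
$$S_n(v)=\sum_{i\le Cn}\lambda_i(N_i^2-1),\qquad|\lambda_i|\le C,\tag{2}$$
with independent standard normal $N_i$.

Tilt the law of the data by $\exp(S_n(v)/\sqrt n)$. In the joint density, this replaces $\theta$ by $\theta+v/\sqrt n$ and otherwise changes only $\delta$ and the terms at the two ends. By (2), the log likelihood ratio is $S_n(v)/\sqrt n-G(v)/2+o(1)$, and $S_n(v)/\sqrt n$ tends in law to $\mathcal N(0,G(v))$. Lemma 2 below shows that $G\succ O$. By the convolution theorem [19], $G^{-1}$ is therefore the lower bound for the asymptotic covariance of estimators whose limit law is unaffected by these tilts. We call an estimator *efficient* if
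$$\sqrt n(\hat\theta-\theta)=G^{-1}S_n/\sqrt n+o_p(1),\tag{3}$$
where $G^{-1}S_n$ is a vector in $\mathcal R$.

**Example 1** (AR(1) with a unit root). Here $\theta=1/\sigma^2$, $s^1=-\frac12(x_0-x_{-1})^2$ and $G=1/(2\theta^2)$. This is the limit as $\tau\to\infty$ of the Fisher information $g_\theta$ computed in [18, Example 1].

## 3 Parameter estimation

### 3.1 Information in the conditional likelihood

Put $H_n(v;x)=\sum_{t=1}^nv^\top h(x_{t:t-d})$ and $H_n(v)=H_n(v;X)$. Let $\Pi$ be the group of permutations of the times $1,\dots,n-d$, so that $d$ observations stay fixed at each end. Let $\mathcal M_n$ be the $\sigma$-field of $\Pi$-invariant events of the sample. The conditional likelihood of [18] is
$$f_n(\theta)=\frac{\exp H_n(\theta;X)}{\sum_{\pi\in\Pi}\exp H_n(\theta;\pi X)}.$$
Its score and expected information are
$$D_n(v)=H_n(v)-\mathbb E[H_n(v)\mid\mathcal M_n],\qquad J_n(v)=\mathbb ED_n(v)^2.$$
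For regular $v$, the difference $H_n(v)-S_n(v)$ is $\mathcal M_n$-measurable. Therefore
$$J_n(v)+L_n(v)=nG(v)+O(1),\qquad L_n(v):=\big\|\mathbb E[S_n(v)\mid\mathcal M_n]\big\|_2^2.\tag{4}$$
Thus $L_n$ is the information discarded by conditioning.

**Lemma 2.** For every $v\ne0$, the limit $J(v)=\lim_nJ_n(v)/n$ exists in $(0,\infty]$. On $\mathcal R$, it is a quadratic form with $O\prec J\preceq G$.

*Proof.* Fix $K>d$. Consider the permutations that act separately on the blocks $\{(j-1)K+1,\dots,jK-d\}$, $j\le\lfloor n/K\rfloor$. Let $\mathcal G_{n,K}\supset\mathcal M_n$ be their invariant $\sigma$-field. No term of $H_n$ involves two blocks, so the orders within the blocks are independent given $\mathcal G_{n,K}$. Hence
$$D_{n,K}(v):=H_n(v)-\mathbb E[H_n(v)\mid\mathcal G_{n,K}]=\sum_j\eta_j(v),\tag{5}$$
where $\eta_j$ is $D_K$ computed from block $j$ and its fixed neighbors.

A common translation changes $H_K(v)$ by a permutation-invariant amount. So $D_K(v)$ is invariant and $(\eta_j)$ is stationary. This gives
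$$J_n(v)-\lfloor n/K\rfloor J_K(v)=\|D_n(v)-D_{n,K}(v)\|_2^2\ge0,\tag{6}$$
and consequently $J_n(v)/n\to\sup_KJ_K(v)/K$.

If $J_K(v)=0$ for $K=3d+2$, then $H_K(v;x)$ is symmetric in $x_1,\dots,x_{2d+2}$. Its mixed second derivatives vanish at lags above $d$ and equal $V_k$ at lag $k$, so $v=0$. The upper bound follows from (4). ∎

Dilating the trends gives another VAR with $m$ trends, namely $(e^\epsilon W_t,Y_t)$. Let $v^\circ$ be the derivative of its dependence parameter at $\epsilon=0$.

**Proposition 1** (Dichotomy). Let $X$ be a Gaussian VAR($d$) with $m$ trends, as in Section 2.1.

(i) If $m\le2$, then $J(v)=G(v)$ for every regular $v$, and $J(v)=\infty$ for every other $v$.

(ii) For every $m$, the direction $v^\circ$ is regular and $L_n(v^\circ)\ge cn/\gamma_n$ for large $n$.

In particular, $J=G$ on $\mathcal R$ if and only if $m\le2$.

*Proof.* See Appendices A and B. The last assertion follows from (4), since $\gamma_n$ is bounded for $m\ge3$. ∎

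The criterion is $\gamma_n\to\infty$, as in Pólya's recurrence theorem [12]. Neither the order $d$ nor the number $p-m$ of stationary coordinates enters it.

### 3.2 Maximum conditional likelihood estimation

Let $\hat\theta_{CLE}$ maximize $f_n$ over all of $\mathbb R^{dp^2}$, as in [18]. For a subspace $\mathcal T\subset\mathcal R$, let $\hat\theta_{\mathcal T}$ maximize $f_n$ over the submodel $\theta+\mathcal T$.

**Proposition 2.** Let $X$ be as in Proposition 1. The estimators below exist with probability tending to one.

(i) For every $m$, $\sqrt n(\hat\theta_{\mathcal T}-\theta)$ converges in law to $\mathcal N(0,(J|_{\mathcal T})^{-1})$ on $\mathcal T$.

(ii) If $m\le2$, the unrestricted estimator $\hat\theta_{CLE}$ is efficient in the sense of (3).

(iii) If $m\ge3$, the estimator $\hat\theta_{\mathcal R}$ is not efficient: $J^{-1}\succeq G^{-1}$ and $J^{-1}\ne G^{-1}$.

*Proof.* See Appendix C. ∎

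**Remark 1.** In (ii), the estimator is given neither $m$ nor $\ker A(1)$, although both are used to define the bound $G^{-1}$. For $m=2$, its component orthogonal to $\mathcal R$ has error $o_p(n^{-1/2})$. We make no efficiency claim for that component at a finer scale.

## 4 Gaussian random walks

Let $d=1$ and $A_1=I$, so that $m=p$ and $\theta=\Sigma^{-1}$. The regular directions are the symmetric matrices $V$, and
$$S_n(V)=-\frac12\sum_{t=1}^n\big(\varepsilon_t^\top V\varepsilon_t-\operatorname{Tr}(V\Sigma)\big)$$
is the exact score. Thus $L_n$ is the Fisher information about $\Sigma^{-1}$ in the endpoint and the unordered set of visited points.

**Proposition 3.** Let $X$ be a Gaussian random walk in $\mathbb R^p$.

(i) For every symmetric $V\ne O$ and all large $n$,
$$\begin{aligned}c\sqrt n&\le L_n(V)\le C\sqrt n\,\log n&&(p=1),\\ \frac{cn}{\log n}&\le L_n(V)\le\frac{Cn\log\log n}{\log n}&&(p=2),\\ cn&\le L_n(V)\le Cn&&(p\ge3).\end{aligned}$$

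(ii) The ratio $e_p=J(\theta)/G(\theta)$ depends only on $p$, and $e_p\le C\,(0.98)^p$ with an absolute constant $C$.

*Proof.* See Appendix D. ∎

**Example 2** (Isotropic random walk). Take $\Sigma=\sigma^2I$ and the single dependence function $h=x_t^\top x_{t-1}$, with scalar parameter $\theta=1/\sigma^2$. The maximum likelihood estimator has asymptotic variance $2\theta^2/p$. By Propositions 1–3, the conditional estimator satisfies
$$\sqrt n(\hat\theta-\theta)\to\mathcal N\Big(0,\frac{2\theta^2}{p\,e_p}\Big),\qquad e_1=e_2=1,\qquad0<e_p<1\quad(p\ge3).$$
The variance of the maximum likelihood estimator falls as $p$ grows, while that of the conditional estimator grows at least exponentially.

## 5 Concluding remarks

For integrated Gaussian autoregressions, conditioning on the unordered sample is asymptotically free exactly when the trends are recurrent. No stationary distribution is needed.

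Several questions remain. The bounds in Proposition 3(i) differ by a factor of order $\log\gamma_n$ for $p\le2$. We expect the lower bounds to give the true order, but have not proved this. For $m\ge3$, we have not determined $J$ in closed form, nor the limit law of the estimator when the area directions are also estimated. Drift, higher orders of integration and non-Gaussian kernels are not covered.

## Appendix A. Proof of Proposition 1(i)

Assume $m\le2$. We establish a ratio limit theorem, use it to bound $J$ from below by exchanging observations, and then optimize the bound in the frequency domain.

### A.1 Recurrence

Identify $w\in\mathbb R^m$ with $(w,0)$. Let $\nu$ be the distribution of $(X_t-w)_{t\in\mathbb Z}$ when $w$ is integrated against Lebesgue measure. This $\sigma$-finite measure is shift invariant and Markov with kernel (1).

Fix $K\ge d$ and put $\omega_t=(X_{t-K},\dots,X_{t+K})$. Under $\nu$, the window $\omega_0$ has a smooth, positive, invariant density $\mu$. It is the Gaussian density of $(Y_{-K},Z_{1-K},\dots,Z_K)$.

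We use the following dichotomy [11, Chapters 8–10 and Theorem 17.3.2]. Suppose a Markov chain on Euclidean space has a $\sigma$-finite invariant measure with positive density $\mu$, and some iterate of its kernel has a positive continuous density. Then one of two alternatives holds.

- The expected number of visits to each compact set is bounded uniformly in the starting point.
- For $g,g'\in L^1(\mu)$ with $g'\ge0$ and $\int g'\mu>0$, and almost every starting point, the partial sums of $g'$ diverge, and the ratio of the partial sums of $g$ and $g'$ tends to $\int g\mu/\int g'\mu$, almost surely.

The reversed chain $(\omega_{-j})_{j\ge0}$ satisfies these hypotheses. The centered Gaussian vector $\omega_{-j}$ is a fixed linear function of $W_{-j}$, whose variance is $O(j)$, and of a stationary vector. Šidák's inequality [16] bounds the probability of a centered box below by the product of the coordinate probabilities. It gives $\mathbb P(|\omega_{-j}|\le1)\ge cj^{-m/2}$. This is not summable, so the second alternative holds. The assumption $m\le2$ is used only here.

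### A.2 A lower bound from exchanges

Put $\xi_t=-\sum_{j=0}^dA_j^\top\Sigma^{-1}\varepsilon_{t+j}$. For a finitely supported sequence $b=(B_1,B_2,\dots)$ of $p\times p$ matrices, define
$$q_b=\sum_{k\ge1}\xi_k^\top B_k\xi_0\in\mathcal Q,\qquad b\cdot v=\sum_{k=1}^d\operatorname{Tr}(B_k^\top V_k).$$

**Lemma 3.** If $J(v)<\infty$, then $|b\cdot v|\le J(v)^{1/2}\|q_b\|$ for all $b$.

*Proof.* Take $K\ge d+k$ for every $k$ with $B_k\ne0$. Then $\nabla_{x_k}\log\mu=-\xi_k$ for $0\le k\le K-d$. The operator
$$\mathcal D=\sum_{k,i,j}(B_k)_{ij}\frac{\partial^2}{\partial x_k^i\,\partial x_0^j}$$
therefore satisfies $\mathcal D\mu/\mu=q_b+\text{const}$.

*Step 1: truncation.* Parametrize a window by $w_0$ and invariant linear coordinates $z$. Let $\zeta=\zeta_0(w_0)\zeta_1(z/R)$, where $\zeta_0$ and $\zeta_1$ are smooth with compact support, $\int\zeta_0=1$, and $\zeta_1=1$ near the origin. Set
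$$\varphi=\mathcal D(\zeta\mu),\qquad g_R(\omega)=\int\frac{\varphi(\omega-w)}{\mu(\omega)}\,dw=\frac{\mathcal D(\zeta_1(z/R)\mu)}{\mu}.$$
As $R\to\infty$, dominated convergence gives $\int\zeta\mu\to1$ and $g_R\to q_b+\text{const}$ in $L^2(\mathbb P)$.

The maximal correlation of two jointly Gaussian vectors equals their largest canonical correlation [10]. For windows of $Z$, this decays geometrically in the lag. Hence $\operatorname{Var}\sum_{t\le n}g(\omega_t)\le C_Kn\operatorname{Var}g(\omega_0)$ for every invariant $g\in L^2$. It follows that
$$\limsup_{R\to\infty}\ \limsup_{n\to\infty}\ \frac1n\operatorname{Var}\sum_{t\le n}g_R(\omega_t)\le\|q_b\|^2.\tag{7}$$

*Step 2: the exchange statistic.* Fix $R$. Write $\omega=(x,\eta)$, where $x$ is the center of the window. Choose continuous, compactly supported probability densities $\beta(x)$ and $\chi(\eta)$, and put
$$\Psi(\omega,\omega')=\frac{\{\varphi(x,\eta)\beta(x')-\varphi(x',\eta)\beta(x)\}\chi(\eta')}{\mu(\omega)\mu(\omega')}.$$
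This function is continuous with compact support. Choose a continuous, compactly supported $\rho\ge0$ such that $\rho(x)\rho(x')>0$ on that support and $\int\rho(x)\mu(\omega)\,d\omega=1$. For continuous $\Xi$ vanishing off the support of $\Psi$, define
$$T_t[\Xi]=\int\frac{\sum_{s=K+1}^{t-2K-1}\Xi(\omega_t-w,\omega_s-w)}{1+\sum_{s=1}^t\rho(X_s-w)}\,dw.$$
These variables are uniformly bounded, because $|\Xi|\le C\rho(x)\rho(x')$. We claim that, as $t\to\infty$,
$$T_t[\Xi]-\iint\Xi(\omega_t-w,\omega')\mu(\omega')\,d\omega'\,dw\to0\quad\text{in }L^2.\tag{8}$$
Both terms are invariant, so time $t$ may be moved to $0$. The $L^1$ norm of the difference is then at most the $\nu$-integral of
$$\left|\frac{\sum_{j=2K+1}^{t-K-1}\Xi(\omega_0,\omega_{-j})}{1+\sum_{j=0}^{t-1}\rho(X_{-j})}-\int\Xi(\omega_0,\omega')\mu(\omega')\,d\omega'\right|.$$
This is bounded by the $\nu$-integrable function $C\rho(X_0)$. It tends to zero $\nu$-almost everywhere by A.1, applied to a countable uniformly dense subset of $\{\Xi(\omega,\cdot)\}_\omega$. Dominated convergence and boundedness give (8).

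Put $T=\sum_{t=K+1}^{n-K}T_t[\Psi]$.

*Step 3: the covariance with the score.* Exchange $X_s$ and $X_t$ in one summand of $T_t[\Psi]$. The denominator is unchanged. The two windows are disjoint, so the density of the data is multiplied by
$$\frac{\mu(x',\eta)\mu(x,\eta')}{\mu(x,\eta)\mu(x',\eta')}.$$
The product of the summand and the density therefore changes sign. Consequently,
$$\mathbb E[T\mid\mathcal M_n]=0,\qquad\mathbb E\big[H_n(v)T_t[\Psi]\big]=\tfrac12\mathbb ET_t[\Psi\Delta].$$
Here $\Delta$ is the decrease of $H_n(v)$ under the exchange:
$$\Delta(\omega,\omega')=(x-x')^\top\{l(\eta)-l(\eta')\},\qquad l(\eta)=\sum_{k=1}^d(V_kx_{-k}+V_k^\top x_k).$$
By (8), antisymmetry of $\Delta$ in $(x,x')$, and integration by parts,
$$\tfrac12\mathbb ET_t[\Psi\Delta]\to\iint\varphi(\omega)\beta(x')\chi(\eta')\Delta\,d\omega\,d\omega'=(b\cdot v)\int\zeta\mu.$$
Thus
$$\frac1n\mathbb E[D_n(v)T]\to(b\cdot v)\int\zeta\mu.\tag{9}$$

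*Step 4: the variance.* Since $\int\varphi(x',\eta)\,dx'=0$, we have $\int\Psi(\omega,\omega')\mu(\omega')\,d\omega'=\varphi(\omega)/\mu(\omega)$. By (8), $r_t:=T_t[\Psi]-g_R(\omega_t)$ tends to zero in $L^2$.

Given $(X_s)_{s\le t}$, the density of $X_{t+1},\dots,X_{t+K}$ is proportional to $\mu(\omega_t)$. Also $\int\varphi\,dx_1\cdots dx_K=0$. So $r_t$ has conditional mean zero given $(X_s)_{s\le t}$, and it depends only on $(X_s)_{s\le t+K}$. Terms at least $K$ apart are therefore orthogonal, and
$$\Big\|\sum_tr_t\Big\|_2^2\le2K\sum_t\|r_t\|_2^2=o(n).$$
Apply the Cauchy–Schwarz inequality in (9). Let $n\to\infty$ and then $R\to\infty$, using (7). ∎

### A.3 Optimization

Write $q\in\mathcal Q$ as $\sum_{j,l}Z_j^\top Q_{jl}Z_l$ with $Q_{lj}=Q_{jl}^\top$. Its symbol is $\hat q(\lambda)=\sum Q_{jl}e^{i(l-j)\lambda}$. The Gaussian fourth moment formula gives
$$\langle q,q'\rangle=\frac1\pi\int_{-\pi}^\pi\operatorname{Tr}(\hat qF\hat q'F)\,d\lambda.$$
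The Hilbert completion $\mathcal H$ of $\mathcal Q$ therefore consists of the square integrable Hermitian symbols with $\hat q(-\lambda)=\overline{\hat q(\lambda)}$. Put
$$\hat v=\frac12\sum_k(V_ke^{-ik\lambda}+V_k^\top e^{ik\lambda}),$$
and define $\hat b$ likewise. Expressed in $X$, the form $q$ has symbol $\Phi^*\hat q\Phi$, where $\Phi=\Phi(e^{-i\lambda})$. Telescoping terms have symbol zero, and functions of $x_0$ have constant symbol. Hence $q\sim v^\top h$ implies that $\Phi^*\hat q\Phi-\hat v$ is constant.

**Lemma 4.** For any $m$, suppose that $q\in\mathcal H$ and that $\Phi^*\hat q\Phi-\hat v$ is constant. Then $v$ is regular, and $q-s^v\in\mathcal Y$ as an element of $\mathcal H$.

*Proof.* The $ww$ block of $\Phi^*\hat q\Phi$ is a trigonometric polynomial that stays square integrable after division by $|1-e^{-i\lambda}|^2$. It must vanish to second order at $\lambda=0$. Its first derivative there is the $ww$ block of $-\frac i2\sum_kk(V_k-V_k^\top)$, so $v$ is regular.

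Now $\Phi^*(\hat q-\hat s^v)\Phi$ is a real symmetric constant. Neither $(1-e^{-i\lambda})^{-1}$ nor its square is in $L^2$, so only the $yy$ block of this constant can be nonzero. ∎

The transfer function from $Z$ to $\xi$ is $A^*\Sigma^{-1}\tilde A=\Phi^*F^{-1}$. Hence $\hat q_b=F^{-1}\Phi\hat b\Phi^*F^{-1}$, and
$$\langle q,q_b\rangle-b\cdot v=\frac1\pi\int_{-\pi}^\pi\operatorname{Tr}\{(\Phi^*\hat q\Phi-\hat v)\hat b\}\,d\lambda.\tag{10}$$

Suppose $J(v)<\infty$. By Lemma 3 and the Riesz representation theorem, there is $q\in\mathcal H$ with $\|q\|^2\le J(v)$ and $\langle q,q_b\rangle=b\cdot v$ for all $b$. By (10), all nonconstant Fourier coefficients of $\Phi^*\hat q\Phi-\hat v$ vanish. Lemma 4 shows that $v$ is regular and $q-s^v\in\mathcal Y$. Since $s^v\perp\mathcal Y$,
$$J(v)\ge\|q\|^2\ge\|s^v\|^2=G(v).$$
Together with Lemma 2, this proves both assertions. ∎

## Appendix B. Proof of Proposition 1(ii)

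Let $\dot\ell_n$ be the score of the whole sample in the dilation family at $\epsilon=0$. Differentiating (1) gives
$$\dot\ell_n=\sum_{t=1}^n(q_t-\mathbb Eq_t)+(\text{an initial term of fixed variance}),$$
where $q\in\mathcal Q$ and $q\sim(v^\circ)^\top h$. By Lemma 4, $v^\circ$ is regular and $q-s^{v^\circ}\in\mathcal Y$ in $\mathcal H$.

Dilation leaves the law of $Y$ unchanged. So $\dot\ell_n$ is uncorrelated with $\sum_{t=1}^na(Y_t)$ for each $a\in\mathcal Y$, which gives $q\perp\mathcal Y$. Thus $\|q-s^{v^\circ}\|=0$, and
$$\|\dot\ell_n-S_n(v^\circ)\|_2=O(1).\tag{11}$$

Let $\mathcal A=\{a\in\mathbb R^m:1\le|a|\le2\}$, and put
$$U_n=\sum_{0\le s<t\le n}\int_{\mathcal A}e^{ia^\top(W_t-W_s)}\,da.\tag{12}$$
The integral is real and even in $W_t-W_s$, so $U_n$ is $\mathcal M_n$-measurable. With $\Omega_k=\operatorname{Var}W_k$, differentiating the mean of $U_n$ along the dilation gives
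$$\mathbb E[\dot\ell_nU_n]=-\sum_{k=1}^n(n+1-k)\int_{\mathcal A}a^\top\Omega_ka\;e^{-a^\top\Omega_ka/2}\,da\le-cn.\tag{13}$$

We next bound the variance. For an integer interval $I\subset\{1,\dots,n\}$, write $W_I=\sum_{t\in I}(W_t-W_{t-1})$. Then $\operatorname{Var}U_n$ is the sum over $I,I'$ and the integral over $a,a'\in\mathcal A$ of
$$\Gamma=\mathbb Ee^{i(a^\top W_I+a'^\top W_{I'})}-\mathbb Ee^{ia^\top W_I}\,\mathbb Ee^{ia'^\top W_{I'}}.$$
The lower bound on $F$ gives
$$\mathbb E\exp\Big\{i\sum_ta_t^\top(W_t-W_{t-1})\Big\}\le\exp\Big(-c\sum_t|a_t|^2\Big).$$

Suppose $I$ and $I'$ are disjoint, at distance $g$. The covariance $r$ of $a^\top W_I$ and $a'^\top W_{I'}$ satisfies $|r|\le Ce^{-cg}$. Since $\Gamma$ is the product of the two separate expectations and $e^{-r}-1$, we get $|\Gamma|\le Ce^{-c(|I|+|I'|+g)}$. These pairs contribute $O(n)$.

Suppose instead that $I\cap I'$ has $j\ge1$ points and the symmetric difference has $l$ points. Using $|a+a'|\le4$ for the second term of $\Gamma$, we get $|\Gamma|\le2e^{-cl-cj|a+a'|^2}$. There are at most $4n(l+1)$ such pairs. They contribute at most
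$$Cn\sum_{j=1}^n\iint_{\mathcal A^2}e^{-cj|a+a'|^2}\,da\,da'\le Cn\gamma_n.$$

Thus $\operatorname{Var}U_n\le Cn\gamma_n$. By (13) and the Cauchy–Schwarz inequality, $\|\mathbb E[\dot\ell_n\mid\mathcal M_n]\|_2^2\ge cn/\gamma_n$. Since $n/\gamma_n\to\infty$, (11) completes the proof. ∎

## Appendix C. Proof of Proposition 2

### C.1 Regular directions

Put $\Lambda_n(v)=\log\mathbb E[e^{D_n(v)/\sqrt n}\mid\mathcal M_n]\ge0$. The function
$$\ell_n(v):=\log\frac{f_n(\theta+v/\sqrt n)}{f_n(\theta)}=\frac{D_n(v)}{\sqrt n}-\Lambda_n(v)$$
is concave and bounded above. Define $\Lambda_{n,K}$ and $\ell_{n,K}$ in the same way from $D_{n,K}$ and $\mathcal G_{n,K}$.

By (5), $\Lambda_{n,K}$ is a sum over blocks. The term for block $j$ is $\mathbb E[\eta_j(v)^2\mid\mathcal G_{n,K}]/(2n)$, with an error at most $n^{-3/2}$ times the cube of the oscillation of $\eta_j(v)$ over permutations. These oscillations are stationary and have all moments. The ergodic theorem gives, for every $v$,
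$$\Lambda_{n,K}(v)\to J_K(v)/(2K)\quad\text{almost surely}.\tag{14}$$
By convexity, the gradients converge locally uniformly. By convergence of moment generating functions, the law of $D_{n,K}(v)/\sqrt n$ given $\mathcal G_{n,K}$ tends to $\mathcal N(0,J_K(v)/K)$.

Let $u\in\mathcal R$. By (6),
$$\lim_K\lim_n\frac1n\|D_n(u)-D_{n,K}(u)\|_2^2=0.\tag{15}$$
Hence $\mathbb E[e^{iD_n(u)/\sqrt n}\mid\mathcal M_n]\to e^{-J(u)/2}$ in $L^1$. The Cauchy–Schwarz and Jensen inequalities, together with (2), give
$$\limsup_n\mathbb Ee^{D_n(u)/\sqrt n}\le\limsup_n\big(\mathbb Ee^{2S_n(u)/\sqrt n}\,\mathbb Ee^{-2S_n(u)/\sqrt n}\big)^{1/2}<\infty.\tag{16}$$
Both statements hold for all multiples of $u$. So the conditional laws converge in probability, the exponentials are uniformly integrable for large $n$, and $\Lambda_n(u)\to J(u)/2$ in probability. On $\mathcal R$, we have shown
$$\ell_n(u)=D_n(u)/\sqrt n-J(u)/2+o_p(1),\qquad D_n/\sqrt n\to\mathcal N(0,J).\tag{17}$$

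By [5, Basic Corollary], a concave function with such a pointwise expansion has its maximizer within $o_p(1)$ of the maximizer of the quadratic. This proves (i). Part (iii) follows from Proposition 1(ii).

For $m\le2$, Proposition 1(i) and (4) give $J=G$ and $D_n=S_n+o_p(\sqrt n)$ on $\mathcal R$. This proves (ii) for $m=1$.

### C.2 Case $m=2$

Now $\mathcal R$ has codimension one. Let $e$ be a unit normal to it.

*Step 1: the normal component is small.* For $v\notin\mathcal R$, write
$$\ell_n(v)=\ell_{n,K}(v)+\log\mathbb E[e^{\ell_n(v)}\mid\mathcal G_{n,K}].$$
The second term exceeds $x$ with probability at most $e^{-x}$, because $\mathbb Ee^{\ell_n(v)}=1$. By (14), the first tends in law to $\mathcal N(-j/2,j)$ with $j=J_K(v)/K$. Proposition 1(i) shows that $j\to\infty$ as $K\to\infty$. Thus $\ell_n(v)\to-\infty$ in probability.

Concavity gives $\ell_n(u\pm\epsilon e)\le2\ell_n(\pm\epsilon e/2)-\ell_n(-u)$, and it makes (17) uniform on bounded subsets of $\mathcal R$. Therefore, with probability tending to one, $a\mapsto\ell_n(u+ae)$ has a maximizer $\hat a(u)$. Moreover $\hat a(u)\to0$ in probability, uniformly for bounded $u$.

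*Step 2: fitting this component is a bounded change of measure.* Fix $u\in\mathcal R$, and let $Q_v$ have density $e^{\ell_n(v)}$ with respect to $\mathbb P$. By (16) and (17), $Q_u$ and $\mathbb P$ are mutually contiguous.

Given $\mathcal M_n$, the laws $Q_{u+ae}$ form a one-parameter exponential family. Let $I_n(a)$ be the conditional Kullback–Leibler divergence of $Q_{u+ae}$ from $Q_u$. Then $I_n(\hat a(u))$ is the Cramér transform of the sufficient statistic at its observed value. Chernoff's bound in each tail gives $Q_u(I_n(\hat a(u))>M)\le2e^{-M}$.

Choose $\epsilon_n\to0$ slowly enough. By contiguity and Step 1, $\hat a(u)$ lies in the $\mathcal M_n$-measurable compact interval
$$\mathcal I_n=\{a:|a|\le\epsilon_n,\ I_n(a)\le M\}$$
with limiting $\mathbb P$-probability arbitrarily close to one when $M$ is large.

*Step 3: the regular gradient is unaffected.* Fix $M$ and $u'\in\mathcal R$. We claim that
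$$\sup_{a\in\mathcal I_n}\big|\partial_{u'}\Lambda_n(u+ae)-u'^\top Ju\big|\to0\quad\text{in probability}.\tag{18}$$
Let $a_n$ be the smallest point attaining the supremum, and put $Q=Q_{u+a_ne}$. Since $a_n$ is $\mathcal M_n$-measurable, $Q$ is a probability measure that agrees with $\mathbb P$ on $\mathcal M_n$. Its divergence from $Q_u$ is at most $M$. The entropy inequality
$$\mathbb E_Qg\le\lambda^{-1}\big(M+\log\mathbb E_{Q_u}e^{\lambda g}\big),\qquad\lambda>0,$$
has two consequences. With $g$ an indicator, it shows that $Q$ is contiguous to $Q_u$, and hence to $\mathbb P$. With $\Upsilon=D_n(u')/\sqrt n$ and $g=|\Upsilon|1\{|\Upsilon|>R\}$, it shows that $\Upsilon$ is asymptotically uniformly integrable under $Q$. Here we use (16) and $dQ_u/d\mathbb P\le e^{D_n(u)/\sqrt n}$, taking first $\lambda$ and then $R$ large.

Now
$$\mathbb E_Q[\Upsilon\mid\mathcal G_{n,K}]=\partial_{u'}\Lambda_{n,K}(u+a_ne)+\frac{D_n(u')-D_{n,K}(u')}{\sqrt n}.$$
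Let $K=K_n\to\infty$ slowly. By (14), (15) and $|a_n|\le\epsilon_n$, the right side tends to $u'^\top Ju$ in $\mathbb P$-probability. Contiguity and uniform integrability give convergence in $L^1(Q)$. Taking the conditional expectation given $\mathcal M_n$ proves (18).

*Step 4: conclusion.* The profile $p_n(u)=\sup_a\ell_n(u+ae)$ is finite and concave. By Steps 2 and 3, at each fixed $u$ it has a supergradient $D_n/\sqrt n-Ju+o_p(1)$. Upper and lower Riemann sums along the segment from $0$ to $u$ give
$$p_n(u)-p_n(0)=D_n(u)/\sqrt n-J(u)/2+o_p(1).$$
By [5], the maximizer of $p_n$ is $J^{-1}D_n/\sqrt n+o_p(1)=G^{-1}S_n/\sqrt n+o_p(1)$. By Step 1, the accompanying normal component exists and is $o_p(1)$. ∎

## Appendix D. Proof of Proposition 3

A linear change of coordinates reduces the problem to $\Sigma=I$. In particular, $e_p$ depends only on $p$.

### D.1 Lower bounds

Insert the weight $a^\top Va$ in the integral (12). The bound $\operatorname{Var}U_n\le Cn\gamma_n$ still holds. Differentiating along $\Sigma^{-1}=I+\epsilon V$ gives
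$$\mathbb E[S_n(V)U_n]=\sum_{k=1}^n(n+1-k)\frac k2\int_{\mathcal A}(a^\top Va)^2e^{-k|a|^2/2}\,da\ge cn.$$
Hence $L_n(V)\ge cn/\gamma_n$.

### D.2 Upper bounds

The case $p\ge3$ follows from (4), so let $p\le2$.

*Step 1: reduction to a martingale.* Split each step as $\varepsilon_t=\alpha_t+\alpha_t'$, with independent $\mathcal N(0,I/2)$ halves. Then
$$S_n(V)=-2\,\mathbb E\Big[\sum_{t=1}^n\alpha_t^\top V\alpha_t'\ \Big|\ X\Big].$$
Let $\mathcal P_t$ be generated by the midpoint $X_{t-1}+\alpha_t$ and the unordered set $\{X_1,\dots,X_{t-1}\}$. Put $\bar\alpha_t=\mathbb E[\alpha_t\mid\mathcal P_t]$.

The variables $\alpha_t',\varepsilon_{t+1},\dots,\varepsilon_n$ are independent of the earlier half-steps. Together with $\mathcal P_t$, they determine $\mathcal M_n$. So $\alpha_t$ may be replaced by $\bar\alpha_t$ when conditioning on $\mathcal M_n$. The terms $\bar\alpha_t^\top V\alpha_t'$ are martingale differences, whence
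$$L_n(V)\le C\sum_{t=1}^n\mathbb E|\bar\alpha_t|^2.\tag{19}$$

*Step 2: reversing an initial segment.* Put $\tilde X_j=X_{t-1}+\alpha_t-X_{t-j}$ for $1\le j\le t$. This is a walk with standard Gaussian step density $k$, started at $\tilde X_1=\alpha_t$ with density $\beta(x)=\pi^{-p/2}e^{-|x|^2}$. The $\sigma$-field $\mathcal P_t$ is generated by $\tilde X_t$ and the set $\{\tilde X_1,\dots,\tilde X_{t-1}\}$. To compute the expectations in (19), we may use one infinite walk $\tilde X$ for all $t$.

Let $B$ be the unit ball, and put
$$g_j=\frac{\beta(\tilde X_{j-1})\,1_B(\tilde X_j)}{k(\tilde X_j-\tilde X_{j-1})},\qquad j\ge2.$$
Both $g_j$ and $\tilde X_{j-1}g_j$ are bounded. The path density multiplied by $g_j$ is invariant under reversal of $\tilde X_1,\dots,\tilde X_{j-1}$. Hence
$$\mathbb E[(\tilde X_1-\tilde X_{j-1})g_j\mid\mathcal P_t]=0,\qquad2\le j\le t.$$
The count $N'=1+\sum_{j=1}^t1_B(\tilde X_j)$ is $\mathcal P_t$-measurable, so
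$$\bar\alpha_t=\mathbb E\Big[\frac1{N'}\Big\{\tilde X_1\Big(N'-\sum_{j=2}^tg_j\Big)+\sum_{j=2}^t\tilde X_{j-1}g_j\Big\}\ \Big|\ \mathcal P_t\Big].$$

Put $\tau_0=1$, and let $\tau_1<\tau_2<\cdots$ be the times $j\ge2$ with $\tilde X_j\in B$. Let $N_t$ count those up to time $t$. Define
$$\Xi_i=\sum_{l=1}^i\big(g_{\tau_l}-1,\ \tilde X_{\tau_l-1}g_{\tau_l}\big),\qquad\varrho_i=\frac{(1+|\tilde X_1|)(2+|\Xi_i|)}{i+1}.$$
Since $N'-N_t\in\{1,2\}$, we obtain $\mathbb E|\bar\alpha_t|^2\le\mathbb E\varrho_{N_t}^2$.

The pairs $(\tilde X_{\tau_l-1},\tilde X_{\tau_l})$ form a Markov chain with invariant density $k(y-x)1_B(y)/|B|$. The bounded summands of $\Xi_i$ have mean zero under this density. The two-step kernel satisfies Doeblin's condition, because from any point of $B$ the next two positions have density bounded below on $B^2$. The Poisson equation therefore has a bounded solution, and $\Xi_i$ is a martingale with bounded increments plus a bounded term. Doob's inequality on dyadic ranges, conditionally on $\tilde X_1$, gives
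$$\mathbb E\sup_{l\ge i}\varrho_l^2\le\frac C{i+1}.\tag{20}$$

*Step 3: return times.* Let $u_n(y)$ be the probability that the walk started at $y$ avoids $B$ at times $1,\dots,n$. For a walk started at $0$, the events "in $B$ at time $j$, then outside $B$ for $n$ steps" are disjoint for $1\le j\le n$. Therefore $\int_Bu_n\le C/\gamma_n$. Also,
$$\int_Bu_{n+2}=\int_{B^c}u_n(x)\int_B\int_{B^c}k(z-y)k(x-z)\,dz\,dy\,dx\ge c\int_{B^c}u_n(x)e^{-|x|^2/3}\,dx,$$
as is seen by restricting $z$ to a unit ball outside $B$ at bounded distance from $x/2$.

Both $k(x-y)$ for $y\in B$ and $(1+|x|)^2\beta(x)$ are at most $Ce^{-|x|^2/3}$. It follows that
$$\sup_Bu_n+\int(1+|x|)^2\beta(x)u_n(x)\,dx\le\frac C{\gamma_n}.$$
Use $\sum_{j\le n}1/\gamma_j\le Cn/\gamma_n$, the strong Markov property and (20). For all $i\ge0$, they give
$$\mathbb E\big[\varrho_i^2\min(n,\tau_{i+1}-\tau_i)\big]\le\frac{Cn}{(i+1)\gamma_n}.$$
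Finally, split according to whether $N_t\le\gamma_n$:
$$\sum_{t=1}^n\mathbb E\varrho_{N_t}^2\le\sum_{0\le i\le\gamma_n}\frac{Cn}{(i+1)\gamma_n}+n\,\mathbb E\sup_{i>\gamma_n}\varrho_i^2\le\frac{Cn(1+\log\gamma_n)}{\gamma_n}.$$
With (19), this proves (i).

### D.3 Large dimension

Take $V=I$, so that $G(V)=p/2$. We may assume $p\ge8$. Put $a=2\log2$, $r=(e\log2)/2<0.943$, and
$$U=-\frac12\sum_{0\le s<t\le n}|X_t-X_s|^2\,1\{|X_t-X_s|^2\le ap\}.$$
Since $U$ is $\mathcal M_n$-measurable, $J_n(I)\le\operatorname{Var}(S_n(I)-U)$. We split $S_n(I)-U$ according to the lag $j=t-s$.

At lag one, only steps with $|\varepsilon_t|^2>ap$ remain. By Chernoff's bound, their sum has variance at most
$$np(p+2)\,\mathbb P(\chi^2_{p+4}>ap)\le Cnp^2(ae^{1-a})^{p/2}=Cnp^2r^{p/2}.$$

At lag $j\ge2$, terms at least $j$ apart are independent. Their sum has variance at most
$$2jnp^2\,\mathbb P(\chi_p^2\le ap/j)\le2jnp^2\Big(\frac aje^{1-a/j}\Big)^{p/2}\le2jnp^2\min(r,4/j)^{p/2}.$$

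By Minkowski's inequality,
$$J(I)^{1/2}\le Cp\,r^{p/4}\Big(1+\sum_{j\ge2}j^{1/2}(4/j)^2\Big)\le Cp\,r^{p/4}.$$
Hence $e_p\le Cp\,r^{p/2}\le C(0.98)^p$. ∎
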